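\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}

\title{A Short Convergence Proof for a Dynamical System\\ in Nonconvex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thieu recently showed that, when a quadratic function is bounded below on a polyhedron, every feasible trajectory of the associated gradient projection system approaches one connected component of the Karush-Kuhn-Tucker set. We give a short elementary proof that needs no error bound, no existence theorem for minimizers, and no separation of the components. Its main step is the diagonalization of one symmetric matrix for each set of active constraints. The proof also gives more: the trajectory has finite length and converges exponentially to a single Karush-Kuhn-Tucker point. Two examples illustrate the key inequality.
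\end{abstract}

\section{Introduction}\label{Sect-1}

Our subject is the \textit{indefinite quadratic program}
\begin{equation}\label{QP}
\min\Big\{f(x)=\frac12x^\top Qx+q^\top x \;\Big|\; Ax\geq b\Big\}
\end{equation}
with data $Q=Q^\top\in\R^{n\times n}$, $A\in\R^{m\times n}$, $q\in\R^n$, and $b\in\R^m$. The feasible set $C=\{x\in\R^n\mid Ax\geq b\}$ is assumed to be nonempty, and it may be unbounded. The monograph~\cite{LTY} covers the qualitative theory of such problems.

Local methods for~\eqref{QP} aim at a Karush-Kuhn-Tucker (KKT) point. For discrete methods, the standard analysis goes back to Luo and Tseng~\cite{LT}. It combines a local error bound for the distance to the KKT set with a description of the connected components of that set. In this way Tuan~\cite{Tuan} obtained the linear convergence of the projection-type difference-of-convex algorithm (DCA).

The continuous counterpart of that algorithm is the gradient projection system~\eqref{DS} below, which Antipin~\cite{Antipin} studied for convex problems. Pappalardo, Thieu, and Yen~\cite{PTY} applied it to indefinite quadratic programs. Their Question~2 asks whether its trajectories converge to KKT points whenever the program has a solution. For $f$ bounded below on $C$, Thieu~\cite[Theorem~5]{Thieu} proved that each trajectory starting in $C$ approaches a component of the KKT set, and hence converges if that set is finite. The proof derives $\dot x(t)\to0$ from a descent inequality by a uniform continuity argument. It then invokes the Frank-Wolfe theorem, the Luo-Tseng error bound, and the uniform separation of the components. The existence of a cluster point is left open in~\cite[Question~1]{Thieu}.

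Another approach, due to \L ojasiewicz~\cite{Loj} and Polyak~\cite{Polyak}, controls a trajectory by an inequality between function values and gradients. Forti, Nistri, and Quincampoix~\cite{FNQ} used it to obtain exponential or finite-time convergence for a different system, an exact penalty network for nonconvex quadratic programs. Bo\c t and Csetnek~\cite{BC} treated a class of systems containing~\eqref{DS}, assuming a small step size and a bounded trajectory. Niu~\cite{Niu} also assumes boundedness for a continuous form of DCA. Li and Pong~\cite[Corollary~5.2]{LP} established the local \L ojasiewicz exponent $1/2$ for quadratic functions on polyhedra, using the Luo-Tseng error bound.

We prove Thieu's theorem through an inequality of this kind, Lemma~\ref{lem:key}, which holds on all of $C$ and follows from linear algebra alone. The simplification is to estimate the distance from the \emph{number} $f(x)$ to a finite subset of $\R$, instead of the distance from the \emph{point} $x$ to the KKT set. The finite set need not consist of KKT values. We may therefore replace each face of $C$ by its affine hull and ignore the signs of the multipliers. The four tools from~\cite{Thieu} listed above then become unnecessary, and we obtain convergence to a single point for all values of the parameters. For feasible initial points and $f$ bounded below, this answers Question~1 of~\cite{Thieu} and the polyhedral case of Question~2 of~\cite{PTY}.

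Several ingredients are borrowed. The descent inequality is the one used in~\cite{Thieu}, and the passage from a gradient inequality to finite length is classical~\cite{Loj,Polyak}. Projecting gradients onto strata is an idea of Bolte, Daniilidis, Lewis, and Shiota~\cite{BDLS}. Chen, Pan, and Qi~\cite{CPQ} recently combined it with spectral estimates on polyhedral cells to compute local exponents on the sphere. A quantity comparable to our function $D$ appears in the proximal Polyak-\L ojasiewicz condition of~\cite{KNS}.

Section~\ref{Sect-2} introduces the system and proves three lemmas. The convergence theorem is deduced in Section~\ref{Sect-3}. Section~\ref{Sect-4} contains two examples, and Section~\ref{Sect-5} some closing comments.

\section{Preliminaries}\label{Sect-2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $d(\cdot,S)$ for the distance to a set $S$, and $P_C$ for the metric projection onto $C$. Matrices carry the operator norm. The rows of $A$ are $a_1^\top,\dots,a_m^\top$, and $\nabla f(x)=Qx+q$. For $J\subset\{1,\dots,m\}$, put
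$$M_J=\{x\in\R^n\mid\langle a_i,x\rangle=b_i\ \ \forall i\in J\},\qquad L_J=\{w\in\R^n\mid\langle a_i,w\rangle=0\ \ \forall i\in J\},$$
and let $\Pi_J$ be the orthogonal projector onto $L_J$.

\begin{definition}
The \textit{KKT set} $C_*$ of~\eqref{QP} consists of the points $x\in C$ for which some $\lambda\in\R^m$ satisfies
\begin{equation}\label{KKT}
\nabla f(x)=A^\top\lambda,\qquad\lambda\geq0,\qquad\lambda^\top(Ax-b)=0.
\end{equation}
\end{definition}

Fix arbitrary constants $\rho>0$ and $\eta>0$. The system studied in~\cite{PTY,Thieu} is
\begin{equation}\label{DS}
\eta\,\dot x(t)=T(x(t))-x(t),\quad x(0)=x^0,\qquad\text{where }\ T(x)=P_C\Big(x-\frac1\rho\nabla f(x)\Big).
\end{equation}
Recall that $P_C$ is nonexpansive, and that a point $y\in C$ equals $P_C(z)$ exactly when $\langle y-z,u-y\rangle\geq0$ for all $u\in C$; see~\cite[Chapter~I, Section~2]{KS}. Thus $y=T(x)$ is the unique point of $C$ with
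\begin{equation}\label{VI}
\langle\nabla f(x)+\rho(y-x),\,u-y\rangle\geq0\qquad\text{for all }u\in C.
\end{equation}
In particular, $T(x)=x$ means that $x$ minimizes the linear function $\langle\nabla f(x),\cdot\rangle$ on $C$. By linear programming duality, this is equivalent to $x\in C$ together with~\eqref{KKT}. So $C_*$ is the fixed point set of $T$.

The first lemma is known~\cite[Theorems~2.1 and~2.3]{PTY}. We include a direct proof.

\begin{lemma}\label{lem:flow}
For $x^0\in C$, system~\eqref{DS} has a unique $C^1$ solution on $[0,+\infty)$, and it stays in $C$.
\end{lemma}

\begin{proof}
Since $T$ is globally Lipschitz, the Picard-Lindel\"of theorem gives a unique global solution. Componentwise,
$$\eta\,\frac{d}{dt}\Big[e^{t/\eta}\big(Ax(t)-b\big)\Big]=e^{t/\eta}\big(AT(x(t))-b\big)\geq0.$$
Hence $Ax^0\geq b$ implies $Ax(t)\geq b$ for all $t\geq0$.
\end{proof}

The second lemma concerns a quadratic function on an affine subspace, with no inequality constraints.

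\begin{lemma}\label{lem:affine}
If $M_J\neq\emptyset$, then there are $v_J\in\R$ and $c_J>0$ such that
$$\min\big\{1,|f(y)-v_J|\big\}\leq c_J\|\Pi_J\nabla f(y)\|^2\qquad\text{for all }y\in M_J.$$
\end{lemma}

\begin{proof}
The set $\{\Pi_J\nabla f(y)\mid y\in M_J\}$ is an affine subspace, so it is closed. If it does not contain $0$, then it lies at a distance $\delta>0$ from $0$, and we take $v_J=0$ and $c_J=\delta^{-2}$.

Otherwise, choose $z\in M_J$ with $\Pi_J\nabla f(z)=0$, and put $v_J=f(z)$ and $H=\Pi_JQ\Pi_J$. For $y\in M_J$, the vector $w=y-z$ lies in $L_J$, so
$$f(y)-v_J=\tfrac12\langle Hw,w\rangle,\qquad\Pi_J\nabla f(y)=Hw.$$
Take $c_J>0$ such that $\frac12|\mu|\leq c_J\mu^2$ for each of the finitely many eigenvalues $\mu$ of the symmetric matrix $H$. Expanding $w$ in an orthonormal eigenbasis gives $\frac12|\langle Hw,w\rangle|\leq c_J\|Hw\|^2$.
\end{proof}

The third lemma contains the key inequality. It is stated in terms of
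$$D(x)=\langle\nabla f(x),\,x-T(x)\rangle,$$
which is $\eta$ times the rate at which $f$ decreases along~\eqref{DS}.

\begin{lemma}\label{lem:key}
There are a nonempty finite set $V\subset\R$ and a constant $\kappa>0$ such that, for all $x\in C$,
\begin{align}
\rho\|T(x)-x\|^2&\leq D(x),\label{descent}\\
\min\big\{1,d(f(x),V)\big\}&\leq\kappa D(x).\label{key}
\end{align}
\end{lemma}

\begin{proof}
Let $V$ be the set of the numbers $v_J$ from Lemma~\ref{lem:affine}, and let $c$ be the largest of the $c_J$. Given $x\in C$, put $y=T(x)$ and $r=y-x$. The choice $u=x$ in~\eqref{VI} gives~\eqref{descent}.

Let $J=\{i\mid\langle a_i,y\rangle=b_i\}$, so that $y\in M_J$. For $w\in L_J$ and small $s>0$, both points $u=y\pm sw$ belong to $C$. Hence~\eqref{VI} shows that $\Pi_J(\nabla f(x)+\rho r)=0$. As $f$ is quadratic, we get
\begin{equation}\label{identities}
\Pi_J\nabla f(y)=\Pi_J(Q-\rho I)r,\qquad f(x)-f(y)=D(x)-\tfrac12\langle Qr,r\rangle.
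\end{equation}
By Lemma~\ref{lem:affine} and~\eqref{identities},
\begin{align*}
\min\big\{1,|f(x)-v_J|\big\}&\leq|f(x)-f(y)|+\min\big\{1,|f(y)-v_J|\big\}\\
&\leq D(x)+\big(\tfrac12\|Q\|+c\|Q-\rho I\|^2\big)\|r\|^2.
\end{align*}
In view of~\eqref{descent}, this proves~\eqref{key} with $\kappa=1+\rho^{-1}\big(\frac12\|Q\|+c\|Q-\rho I\|^2\big)$.
\end{proof}

\section{Main Results}\label{Sect-3}

Part~(b) of the following theorem is~\cite[Theorem~5]{Thieu}. We deduce it from the stronger part~(a).

\begin{theorem}\label{thm:main}
Let $\rho>0$ and $\eta>0$, let $f$ be bounded below on $C$, and let $x(\cdot)$ solve~\eqref{DS} with $x^0\in C$.
\begin{itemize}
\item[{\rm(a)}] There are $\bar x\in C_*$ and $K\geq0$ such that
\begin{equation}\label{rate}
\|x(t)-\bar x\|\leq\int_t^{+\infty}\|\dot x(s)\|\,ds\leq Ke^{-\alpha t}\qquad\text{for all }t\geq0,
\end{equation}
where $\alpha=1/(2\kappa\eta)$ and $\kappa$ is the constant of Lemma~\ref{lem:key}. The exponent $\alpha$ does not depend on $x^0$.
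\item[{\rm(b)}] As $t\to+\infty$, one has $d(x(t),C_*)\to0$, and even $d(x(t),\Omega)\to0$ for some connected component $\Omega$ of $C_*$. This component is a finite union of polyhedral convex sets, and so it is closed. If $C_*$ is finite, then $x(t)$ converges to a KKT point.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:flow}, the trajectory stays in $C$. The chain rule and~\eqref{descent} give
\begin{equation}\label{energy}
-\frac{d}{dt}f(x(t))=\frac1\eta D(x(t))\geq\rho\eta\|\dot x(t)\|^2.
\end{equation}
So $f(x(t))$ decreases to a finite limit $\bar v$, and $\varphi(t):=f(x(t))-\bar v$ decreases to $0$.

For each $v\in V$, we have $\varphi(t)\leq|f(x(t))-v|$ for all large $t$. Indeed, equality holds if $v=\bar v$, and otherwise the right-hand side has a positive limit. Since $V$ is finite, \eqref{key} and~\eqref{energy} yield
$$\varphi(t)\leq\min\big\{1,d(f(x(t)),V)\big\}\leq\kappa D(x(t))=-\kappa\eta\,\dot\varphi(t)$$
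for all large $t$. Thus $e^{2\alpha t}\varphi(t)$ is eventually nonincreasing, and so it is bounded on $[0,+\infty)$ by some constant $K_0$. By the Cauchy-Schwarz inequality and~\eqref{energy},
$$\int_t^{t+1}\|\dot x(s)\|\,ds\leq\Big(\int_t^{t+1}\|\dot x(s)\|^2ds\Big)^{1/2}\leq\Big(\frac{\varphi(t)}{\rho\eta}\Big)^{1/2}\leq\Big(\frac{K_0}{\rho\eta}\Big)^{1/2}e^{-\alpha t}.$$
Summing this estimate at $t,t+1,t+2,\dots$ gives the second inequality in~\eqref{rate}. Hence $\dot x$ is integrable, $x(t)$ has a limit $\bar x$, and the first inequality in~\eqref{rate} holds as well. By~\eqref{DS}, the integrable function $\eta\dot x(t)$ tends to $T(\bar x)-\bar x$, so this vector is zero. That is, $\bar x\in C_*$.

(b) Let $\Omega$ be the component of $C_*$ containing $\bar x$. All the convergence assertions follow from~(a), because $d(x(t),C_*)\leq d(x(t),\Omega)\leq\|x(t)-\bar x\|$. By~\eqref{KKT}, $C_*$ is the union of the finitely many sets
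$$\big\{x\in C\cap M_J\mid Qx+q\in\operatorname{cone}\{a_i\mid i\in J\}\big\},\qquad J\subset\{1,\dots,m\},$$
where $\operatorname{cone}\emptyset=\{0\}$. These sets are polyhedral and convex, since finitely generated convex cones are polyhedral~\cite[Theorem~19.1]{Rock}. Being connected, each of them either lies in $\Omega$ or is disjoint from it. So $\Omega$ is the union of some of them.
\end{proof}

The argument also covers the second system of~\cite{PTY}, whose analysis is suggested in~\cite[Section~5]{Thieu}.

\begin{corollary}\label{cor:prox}
Suppose that $B=Q+\rho I$ is positive definite. Then Theorem~\ref{thm:main} remains true, with another constant $\kappa$, if $T(x)$ in~\eqref{DS} is replaced by the minimizer of $f(u)+\frac\rho2\|u-x\|^2$ over $u\in C$.
\end{corollary}

\begin{proof}
The new point $y=T(x)$ is characterized by~\eqref{VI} with $B(y-x)$ in place of $\rho(y-x)$. It is therefore the projection of $x-B^{-1}\nabla f(x)$ onto $C$ for the scalar product $\langle B\,\cdot,\cdot\rangle$. So $T$ is again a Lipschitz map into $C$ with fixed point set $C_*$. In the proofs above, replace $Q-\rho I$ by $Q-B$, the vector $\rho r$ by $Br$, and every other factor $\rho$ by the smallest eigenvalue of $B$. Nothing else changes.
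\end{proof}

\begin{remark}
The lower bound on $f$ was used only to make $\bar v$ finite. Without it, every trajectory starting in $C$ either satisfies $f(x(t))\to-\infty$ or converges exponentially to a KKT point.
\end{remark}

\section{Examples}\label{Sect-4}

\subsection{First example}
We compute the constants for the program in~\cite[Example~1]{Thieu}, where convergence was verified by integrating the system case by case.

\begin{example}
Let $f(x)=x_1^2-x_2^2$ and $C=\{x\in\R^2\mid x_1-x_2\geq0,\ x_1+x_2\geq0\}$. The KKT set is the boundary of $C$, which is unbounded. The sets $M_J$ are the plane, the two lines $x_1=\pm x_2$, and the origin. On the plane we have $|f|\leq\frac14\|\nabla f\|^2$, and on the other three sets $f$ vanishes. So we may take $V=\{0\}$ and $c=\frac14$. Since $\|Q\|=2$ and $\|Q-\rho I\|=\rho+2$, estimate~\eqref{rate} holds with
$$\alpha=\frac{2\rho}{\eta(\rho^2+8\rho+8)}.$$
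For $\rho\geq2$, the curve $x(t)=(e^{-2t/(\rho\eta)},0)$ solves~\eqref{DS}. The ratio of $\alpha$ to its exponent $2/(\rho\eta)$ tends to $1$ as $\rho\to+\infty$, so the rate is asymptotically sharp for this program.
\end{example}

\subsection{Second example}
A linear program in one variable explains the form of~\eqref{key}.

\begin{example}
Let $f(x)=x$ and $C=[0,+\infty)$. Then $D(x)=x-T(x)=\min\{x,1/\rho\}$ on $C$. Let $V\subset\R$ be any nonempty finite set. As $D$ is bounded and $d(f(x),V)$ is not, the truncation in~\eqref{key} cannot be dropped. For small $x>0$, we have $d(f(x),V)\geq x$, whereas $|T(x)-x|^2=x^2$. Hence $D(x)$ cannot be replaced in~\eqref{key} by $\|T(x)-x\|^2$. This is why the proof keeps the exact rate of decrease in~\eqref{energy} along with its lower bound.
\end{example}

\section{Concluding Remarks}\label{Sect-5}

The convergence theorem of~\cite{Thieu} follows from the descent property and the single inequality~\eqref{key}, which also yield finite length and an exponential rate. The constant $\kappa$ involves a maximum over all sets of active constraints, and we do not claim that it can be computed efficiently.

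The proof of~\eqref{key} relies on $C$ having finitely many faces. It therefore does not address Question~2 of~\cite{PTY} for general closed convex sets.

\end{document}
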